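\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{geometry}
\usepackage{tikz}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\myprob}{\textnormal{\textsc{IsConstrained-SD-Eff}}}
\newtcolorbox{problembox}[1]{title=#1,colframe=black,colback=gray!10,sharp corners}

\title{Constrained Efficiency of School Choice Lotteries:\\
A Short Proof of coNP-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When schools have coarse priorities, Deferred Acceptance (DA) with random
tie-breaking produces a lottery over weakly stable matchings. Another lottery
over weakly stable matchings may stochastically dominate it for the students.
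Aziz, Bir\'o, Cs\'aji and Demeulemeester proved that it is coNP-complete to
decide whether a given lottery admits no such improvement, even if capacities
are 1, each student lists at most three schools, and the lottery is a uniform
combination of some DA outputs. We give a short proof of their theorem, under
all of these restrictions, by a direct reduction from satisfiability. Our
lottery is the average of just two DA outputs. A separate reduction shows that
lists of length two already suffice if the number of DA outputs is unbounded.
\end{abstract}

\section{Introduction}

In a school choice market, students rank schools strictly, while schools sort
their applicants into a few priority classes. A common procedure is to break
the ties by lot and run the \emph{Deferred Acceptance (DA)} algorithm of Gale
and Shapley~\cite{GS}. Each draw gives a weakly stable matching. Before the
draw, the students face a \emph{random matching}, which records the chance of
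each student at each school.

Tie-breaking can waste welfare. Erdil and Ergin~\cite{EE} showed how to test in
polynomial time whether the matching that was drawn can be Pareto-improved
without losing weak stability. Aziz, Bir\'o, Cs\'aji and
Demeulemeester~\cite{ABCD} proposed to make the improvement before the draw, by
passing to a lottery over weakly stable matchings that stochastically dominates
the original one. If there is no such lottery, the original is
\emph{constrained-sd-efficient}. Their main theorem states that this property
is coNP-complete to test. We give a simpler proof, whose idea can be seen in a
small market.

\begin{example}\label{ex:basic}
There are six students $x,\bar x,y,\bar y,a,b$ and four schools
$t_x,t_y,s_a,s_b$ with one seat each. Brackets denote ties.
\[
\begin{array}{rl@{\qquad}rl@{\qquad\qquad}rl@{\qquad}rl}
x: & t_x\succ s_a & \bar x: & t_x & t_x: & [x,\bar x] & s_a: & [a,x]\succ b\\
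y: & t_y & \bar y: & t_y\succ s_b & t_y: & [y,\bar y] & s_b: & [b,\bar y]\succ a\\
a: & s_b\succ s_a & b: & s_a\succ s_b & & & &
\end{array}
\]
Place $a$ at $s_a$ and $b$ at $s_b$, and let a fair coin give the seats at
$t_x,t_y$ either to $x,y$ or to $\bar x,\bar y$. Students $a$ and $b$ would
like to swap. The swap is stable only if both $x$ and $\bar y$ have a seat, and
this never happens. Now let the coin choose between $x,\bar y$ and $\bar x,y$
instead. These four students keep the same chances, but $a$ and $b$ can swap
half of the time.
\end{example}

A random matching thus fixes the probability that a variable is true, but leaves
the correlation between variables free. Our reduction replaces the swap by a
trading cycle that must pass through a true literal of every clause.

\subsection*{Contributions}

\paragraph{A Short Proof}
Theorem~\ref{thm:main} gives coNP-completeness with unit capacities, student
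lists of length at most three, and an input that is the average of two DA
outputs. It implies both Theorem~2 and Theorem~3 of~\cite{ABCD}.

The reduction in~\cite{ABCD} starts from \textsc{exact 3-cover} and uses a
gadget of 15 students and 12 schools for each set. The input and its
improvement need separate decompositions into three stable matchings, obtained
from the theorems of K\H{o}nig, Hall, and Mendelsohn and Dulmage. Our market has
two kinds of students, and the decompositions require no work: \emph{every}
truth assignment, paired with its opposite, decomposes the input. The
improvement is a single trading cycle in one of these two matchings.

\paragraph{Shorter Lists}
Theorem~\ref{thm:two} lowers the list length to two, with unit capacities and
an input that is a uniform combination of polynomially many DA outputs. For
lists of length one the problem is trivial. This addition is not used in the
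proof of Theorem~\ref{thm:main}.

\section{Related Work}

Kesten and \"Unver~\cite{KU} studied ex-ante and ex-post stability of school
choice lotteries. Aziz, Bir\'o, Cs\'aji and Pourmiri~\cite{ABCP} proved that
recognizing ex-post stable random matchings is NP-complete, and we follow their
use of Carath\'eodory's theorem for certificates. Okumura~\cite{Oku} constructs
in polynomial time an ex-ante stable lottery that treats equals equally and is
undominated among ex-ante stable lotteries. For the hardness of testing
constrained-sd-efficiency, the only earlier proof we know is that
of~\cite{ABCD}.

Several ingredients of our proofs are known. From~\cite{ABCD} we keep two
ideas: dominance freezes the probabilities at a school that is fully used by
students who rank it first, and a trade can be made stable only when certain
other students win their first choices. Students who obstruct a trade at no
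gain to themselves are familiar from~\cite{EE} and as the interrupters of
Kesten~\cite{Kes}. The benefit of correlating lotteries is shown in
\cite[Example~1]{ABCD}. Our Example~\ref{ex:basic} is particularly close to
\cite[Example~1]{Oku}, credited there to Kitahara, in which a change of
correlation also makes a swap stable.

Encoding a formula by a route that picks one literal per clause goes back to
the work of Gabow, Maheshwari and Osterweil~\cite{GMO} on paths avoiding
forbidden pairs. We limit the occurrences of literals as Tovey~\cite{Tov} does.
The graph in the appendix is a variant of the one in Karp's
reduction~\cite{Karp} from satisfiability to \textsc{clique}, complemented.

\section{Preliminaries}

We use the model of~\cite{ABCD}. A market has a set $N$ of students and a set
$S$ of schools. Student $i$ has a strict list $\succ_i$ of acceptable schools,
all of which she prefers to being unassigned. Let $E$ be the set of pairs
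$(i,s)$ such that $i$ lists $s$. School $s$ has a capacity and a weak priority
order $\succsim_s$ on its \emph{applicants}, the students who list it.

A \emph{matching} $M$ assigns each student to at most one school on her list
and respects the capacities. We identify $M$ with its incidence vector in
$\{0,1\}^E$. A \emph{random matching} is a convex combination of matchings. In
such a \emph{decomposition} we omit the matchings of weight zero.

\subsection{Stability and Pareto-optimality}

A pair $(i,s)\in E$ \emph{blocks} $M$ if $i$ prefers $s$ to her outcome in $M$,
and $s$ has a free seat or holds a student of strictly lower priority than $i$.
A matching with no blocking pair is \emph{weakly stable}. Convex combinations
of weakly stable matchings are \emph{ex-post stable}.

For random matchings $p$ and $q$, we say that $q$ \emph{sd-dominates} $p$ if
\begin{equation}\label{eq:sd}
\sum_{s'\succeq_i s} q(i,s')\ \ge\ \sum_{s'\succeq_i s} p(i,s')
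\qquad\text{for all }(i,s)\in E,
\end{equation}
and at least one inequality is strict. Given~\eqref{eq:sd}, the last condition
is the same as $q\ne p$. In particular, no student's probability of being
assigned, or of getting her first choice, is smaller in $q$ than in $p$. Between
matchings, sd-dominance is \emph{Pareto-dominance} for the students.

A weakly stable matching is \emph{constrained-efficient} if no weakly stable
matching Pareto-dominates it. An ex-post stable random matching is
\emph{constrained-sd-efficient} if no ex-post stable random matching
sd-dominates it. The following problem was posed in~\cite{ABCD}.

\begin{problembox}{\myprob}
\textbf{Input:} A market, together with a rational random matching $p$ that is
ex-post stable.

\textbf{Question:} Is it true that no ex-post stable random matching
sd-dominates $p$?
\end{problembox}

Ex-post stability of the input is a promise. Our reductions supply a
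decomposition of $p$ into weakly stable matchings, so the results also hold if
one is required as part of the input.

\subsection{Deferred Acceptance}

A \emph{single tie-breaking} resolves the ties of all schools by one common
order of the students. For the resulting strict priorities, DA returns a stable
matching that every student likes at least as much as any other stable
matching~\cite{GS}. We call it a \emph{DA output}. Breaking ties removes no
blocking pair, so a matching that is stable after tie-breaking is weakly
stable.

\section{Theoretical Results}\label{sec:theory}

Section~\ref{sec:main} contains the complete proof of the main theorem.
Section~\ref{sec:short} treats shorter lists.

\subsection{Constrained-sd-efficiency}\label{sec:main}

We begin with membership.

\begin{lemma}\label{lem:conp}
\myprob\ is in coNP.
\end{lemma}
\begin{proof}
By Carath\'eodory's theorem, an ex-post stable $q$ that sd-dominates $p$ is a
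convex combination of at most $|E|+1$ weakly stable matchings. These matchings
are the certificate. The verifier checks their stability and, by linear
programming, maximizes the total slack in~\eqref{eq:sd} over their convex
combinations that satisfy~\eqref{eq:sd}. It accepts if this program is feasible
and has a positive optimum.
\end{proof}

\begin{theorem}\label{thm:main}
\myprob\ is coNP-complete. This remains true when all capacities are 1, each
student lists at most three schools, each school has at most two priority
classes, and $p$ is the average of two DA outputs for different single
tie-breakings.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:conp}, it suffices to turn a \textsc{3-sat} formula into an
instance in which $p$ fails to be constrained-sd-efficient exactly when the
formula is satisfiable.

\medskip\noindent\textbf{The formula.}
We first make two routine changes that do not affect satisfiability. If a
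variable occurs $r\ge3$ times, replace its occurrences by new variables
$x_1,\dots,x_r$ and add the clauses $\bar x_i\vee x_{i+1}$, with indices modulo
$r$. Then add the clauses $y_1\vee y_2$ and $\bar y_1\vee\bar y_2$ on two new
variables. In the resulting formula $\varphi=C_1\wedge\dots\wedge C_m$, each
clause has two or three literals and each literal occurs at most twice. Neither
the all-true nor the all-false assignment satisfies $\varphi$. Write $\ell_j^k$
for the $k$-th literal of $C_j$, and read $j$ modulo $m$.

\medskip\noindent\textbf{The market.}
All schools have one seat.
\begin{itemize}
\item[--] A variable $x$ has a school $t_x$ and two \emph{literal students},
called $x$ and $\bar x$.
\item[--] A clause $C_j$ has \emph{clause schools} $s_j^k$ for
$0\le k\le|C_j|$. Each comes with a student $a_j^k$, its \emph{owner}. For
$k\ge1$, we say that the literal student $\ell_j^k$ \emph{guards} $s_j^k$.
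\end{itemize}
The lists are as follows. Here $k\ge1$, and $s_j^3$ is omitted if $|C_j|=2$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{rl@{\qquad}rl}
\toprule
\multicolumn{2}{c}{Students} & \multicolumn{2}{c}{Schools}\\
\midrule
$a_j^0:$ & $s_j^2\succ s_j^3\succ s_j^0$ &
$s_j^0:$ & $a_j^0\succ[\text{other applicants}]$\\
$a_j^k:$ & $s_{j+1}^0\succ s_{j+1}^1\succ s_j^k$ &
$s_j^k:$ & $[a_j^k,\ell_j^k]\succ[\text{other applicants}]$\\
$x,\ \bar x:$ & $t_x\succ$ the schools she guards, in any order &
$t_x:$ & $[x,\bar x]$\\
\bottomrule
\end{tabular}
\end{center}
A literal student guards at most two schools, so no student lists more than
three.

Let $D$ be the digraph on the clause schools with an arc $s\to s'$ whenever the
owner of $s$ prefers $s'$ to $s$ (Figure~\ref{fig:ring}). From a guarded school
of $C_j$, a walk in $D$ must continue to a guarded school of $C_{j+1}$, directly
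or through $s_{j+1}^0$, and it can reach any of them in this way. Hence
\begin{itemize}
\item[$(*)$] every directed cycle of $D$ contains a guarded school of each
clause, and any choice of one guarded school per clause lies on a directed
cycle with no other guarded school.
\end{itemize}

\begin{figure}[tb]
\centering
\begin{tikzpicture}[>=stealth,
  u/.style={draw,rounded corners,minimum width=9mm,minimum height=6mm,
            inner sep=1pt,font=\small},
  g/.style={u,fill=gray!25}]
\node[u] (a0) at (0,-0.5) {$s_j^0$};
\node[g] (a1) at (1.8,1) {$s_j^1$};
\node[g] (a2) at (1.8,0) {$s_j^2$};
\node[g] (a3) at (1.8,-1) {$s_j^3$};
\node[u] (b0) at (5.2,-0.5) {$s_{j+1}^0$};
\node[g] (b1) at (7,1) {$s_{j+1}^1$};
\node[g] (b2) at (7,0) {$s_{j+1}^2$};
\node[g] (b3) at (7,-1) {$s_{j+1}^3$};
\foreach \n in {2,3}{\draw[->] (a0)--(a\n); \draw[->] (b0)--(b\n);}
\foreach \n in {1,2,3}{\draw[->] (a\n)--(b0); \draw[->] (a\n)--(b1);}
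\end{tikzpicture}
\caption{Two consecutive clauses in $D$. Guarded schools are shaded.}
\label{fig:ring}
\end{figure}

\medskip\noindent\textbf{The random matching.}
For a truth assignment $\alpha$, let $M_\alpha$ give every owner her own school
and every true literal her first choice, leaving the false literals unassigned.
Each school holds a student of its top class, so $M_\alpha$ is weakly stable.
Let $\bar\alpha$ be the opposite assignment, and put
\begin{equation}\label{eq:p}
p=\tfrac12\,(M_\alpha+M_{\bar\alpha}).
\end{equation}
In $p$, each owner gets her own school with probability 1, each literal student
gets her first choice with probability $\frac12$, and all other entries are
zero. So $p$ does not depend on $\alpha$, and \eqref{eq:p} holds for every
$\alpha$.

\begin{claim}\label{cl:sat}
Some weakly stable matching Pareto-dominates $M_\alpha$ if and only if $\alpha$
satisfies $\varphi$.
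\end{claim}
\begin{proof}
Suppose that $\alpha$ satisfies $\varphi$. By $(*)$, there is a cycle of $D$
all of whose guards are true. Move the owner of each school on the cycle to the
next school. This is a Pareto-improvement, and all schools stay full. A
blocking pair would have to consist of a school on the cycle and its owner or
guard. But the owner has moved to a school she prefers, and the guard has her
first choice.

Conversely, let a weakly stable $M$ Pareto-dominate $M_\alpha$. The true
literals keep their first choices. The owners remain assigned, so they fill all
the clause schools, and the false literals remain unassigned. As
$M\ne M_\alpha$, some owners have moved along a cycle of $D$. Each school on
this cycle holds a student of its lower class, so a false guard would block
with it. By $(*)$, every clause has a true literal.
\end{proof}

\begin{claim}\label{cl:lottery}
Some ex-post stable random matching sd-dominates $p$ if and only if, for some
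$\alpha$, a weakly stable matching Pareto-dominates $M_\alpha$.
\end{claim}
\begin{proof}
If a weakly stable $M$ Pareto-dominates $M_\alpha$, then
$\frac12(M+M_{\bar\alpha})$ is ex-post stable, and it sd-dominates $p$
by~\eqref{eq:p}.

Conversely, let an ex-post stable $q$ sd-dominate $p$. Then $q$ assigns every
owner with probability~1. Also, $q(x,t_x)$ and $q(\bar x,t_x)$ are at least
$\frac12$, so both equal $\frac12$. Decompose $q$ into weakly stable matchings.
Each such matching $M$ assigns all owners and fills every $t_x$. Declaring the
students at the schools $t_x$ true defines an assignment $\alpha(M)$. Owners
rank their own schools last, so $M$ either equals or Pareto-dominates
$M_{\alpha(M)}$. If it were equal for every $M$ in the decomposition, then $q$
would have the same entries as $p$, a contradiction.
\end{proof}

By the two claims, $p$ is constrained-sd-efficient exactly when $\varphi$ is
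unsatisfiable.

\medskip\noindent\textbf{DA outputs.}
Let $\alpha$ be the all-true or the all-false assignment. Break ties by an
order with the owners first, then the true literals, then the false literals.
In $M_\alpha$ every school now holds its top applicant, so $M_\alpha$ is stable
for these strict priorities. The DA output therefore equals or Pareto-dominates
$M_\alpha$. Since $\alpha$ does not satisfy $\varphi$, Claim~\ref{cl:sat} rules
out the second case. By~\eqref{eq:p}, $p$ is the average of these two DA
outputs. The whole construction takes polynomial time.
\end{proof}

\begin{remark}
One DA output would not suffice unless $\mathrm{P}=\mathrm{NP}$. If $q$
sd-dominates a matching $M$, then every matching in a decomposition of $q$
equals or Pareto-dominates $M$. So a weakly stable matching is
constrained-sd-efficient exactly when it is constrained-efficient, which can be
tested in polynomial time~\cite{EE}.
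\end{remark}

\subsection{Shorter Preference Lists}\label{sec:short}

We now ask how short the students' lists can be.

\begin{observation}
If each student lists at most one school, then every ex-post stable random
matching is constrained-sd-efficient.
\end{observation}

Indeed, in a weakly stable matching each school is then full or admits all of
its applicants. So all ex-post stable random matchings have the same sum of
entries, whereas an sd-improvement would increase this sum. The remaining case
is settled in Appendix~\ref{app:two}.

\begin{theorem}\label{thm:two}
\myprob\ remains coNP-complete when all capacities are 1, each student lists at
most two schools, each school has at most two priority classes, and $p$ is a
uniform combination of polynomially many DA outputs for different single
tie-breakings.
\end{theorem}

\section{Conclusions}

The proof of Theorem~\ref{thm:main} shows where the difficulty discovered
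in~\cite{ABCD} can come from. Any one weakly stable matching is easy to test
for an improvement. But the average of two such matchings can have
exponentially many other decompositions, and an improvable matching may occur
in any of them.

\paragraph{Future Directions}
We have not determined whether hardness persists with two DA outputs and lists
of length two at the same time. Also, like Theorem~3 of~\cite{ABCD}, our
results concern an average over selected tie-breakings. They do not cover the
case in which $p$ is the exact average over all tie-breakings.

\begin{thebibliography}{10}

\bibitem{ABCD}
H.~Aziz, P.~Bir\'o, G.~Cs\'aji, and T.~Demeulemeester.
Smart lotteries in school choice: Ex-ante Pareto-improvement with ex-post
stability. arXiv:2602.10679, 2026.

\bibitem{ABCP}
H.~Aziz, P.~Bir\'o, G.~Cs\'aji, and A.~Pourmiri.
Ex-post stability under two-sided matching: Complexity and characterization.
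\emph{Algorithmica}, 88:45, 2026.

\bibitem{EE}
A.~Erdil and H.~Ergin.
What's the matter with tie-breaking? Improving efficiency in school choice.
\emph{American Economic Review}, 98:669--689, 2008.

\bibitem{GMO}
H.~N. Gabow, S.~N. Maheshwari, and L.~J. Osterweil.
On two problems in the generation of program test paths.
\emph{IEEE Transactions on Software Engineering}, SE-2:227--231, 1976.

\bibitem{GS}
D.~Gale and L.~S. Shapley.
College admissions and the stability of marriage.
\emph{American Mathematical Monthly}, 69:9--15, 1962.

\bibitem{Karp}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{Kes}
O.~Kesten.
School choice with consent.
\emph{Quarterly Journal of Economics}, 125:1297--1348, 2010.

\bibitem{KU}
O.~Kesten and M.~U. \"Unver.
A theory of school-choice lotteries.
\emph{Theoretical Economics}, 10:543--595, 2015.

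\bibitem{Oku}
Y.~Okumura.
A simple method for school choice lotteries. arXiv:2605.06721, 2026.

\bibitem{Tov}
C.~A. Tovey.
A simplified NP-complete satisfiability problem.
\emph{Discrete Applied Mathematics}, 8:85--89, 1984.

\end{thebibliography}

\appendix

\section{Missing Proof from Section~\ref{sec:short}}\label{app:two}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Membership is Lemma~\ref{lem:conp}. For hardness, let
$\varphi=C_1\wedge\dots\wedge C_m$ be a formula with $m\ge2$ clauses of three
literals each.

\medskip\noindent\textbf{The graph.}
Let $U$ be the set of the $3m$ occurrences of literals. Define a graph $H$ on
$U\cup\{d_1,\dots,d_m,z\}$ as follows. The vertex $d_j$ and the three
occurrences in $C_j$ form a clique $K_j$. Occurrences of opposite literals are
adjacent. Finally, $z$ is adjacent to $d_1,\dots,d_m$. Fix an order $<$ of the
vertices in which $z$ is last.

\medskip\noindent\textbf{The market.}
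A vertex $v$ has students $a_v,b_v$ and schools $s_v,t_v$. An edge $uv$ has one
school $r_{uv}=r_{vu}$ and two students: a \emph{guard} $g_{uv}$ of $u$ and a
guard $g_{vu}$ of $v$. All schools have one seat, and the lists are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{rl@{\qquad}rl}
\toprule
\multicolumn{2}{c}{Students} & \multicolumn{2}{c}{Schools}\\
\midrule
$a_v:$ & $s_v\succ t_v$ & $s_v:$ & $[b_v,\text{ the guards of }v]\succ a_v$\\
$b_v:$ & $t_v\succ s_v$ & $t_v:$ & $a_v\succ b_v$\\
$g_{uv}:$ & $r_{uv}\succ s_u$ & $r_{uv}:$ & $[g_{uv},g_{vu}]$\\
\bottomrule
\end{tabular}
\end{center}
Call a weakly stable matching $M$ \emph{regular} if it assigns all students
$a_v$ and $b_v$. These students then fill the schools $s_v$ and $t_v$, so each
guard has her first choice or is unassigned. For regular $M$, the set
$J(M)=\{v: M(a_v,s_v)=1\}$ is independent in $H$. Indeed, on any edge $uv$ one
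of the two guards, say $g_{uv}$, is unassigned, and she would block with $s_u$
if $u\in J(M)$.

\medskip\noindent\textbf{The random matching.}
For an independent set $I$, define a matching $M_I$. Give $a_v$ and $b_v$ their
first choices if $v\in I$, and their second choices otherwise. For an edge $uv$
with $u<v$, give $r_{uv}$ to $g_{uv}$ if $u\in I$, and to $g_{vu}$ otherwise.
Since $I$ is independent, all guards of vertices in $I$ get their first
choices.

Break ties by an order with the students $a_v,b_v$ first, then the guards
assigned in $M_I$, then the other guards. For $v\in I$, all applicants of $s_v$
and $t_v$ have their first choices. Every other school holds its top applicant.
So $M_I$ is stable for this tie-breaking, and hence weakly stable.

Let $I_0=\{d_1,\dots,d_m\}$. For an occurrence $u$ in $C_j$, let
$I_u=(I_0\setminus\{d_j\})\cup\{u\}$. These sets are independent, and we put
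\[
p=\frac1{3m}\sum_{u\in U}M_{I_u}.
\]
Each $I_u$ is a maximal independent set, since it meets every $K_j$ and
contains a neighbor of $z$. The DA output $M$ for the tie-breaking of $M_{I_u}$
is at least as good as $M_{I_u}$ for all students. So $M$ is regular and
$J(M)\supseteq I_u$, which gives $J(M)=I_u$. The assigned guards keep their
first choices, so $M=M_{I_u}$. Thus $p$ is a uniform combination of $3m$
distinct DA outputs.

\begin{claim}
If $\varphi$ is satisfiable, then $p$ is not constrained-sd-efficient.
\end{claim}
\begin{proof}
Fix a satisfying assignment, and let $T$ consist of one true occurrence from
each clause. Then $T\cup\{z\}$ is independent. The incidence vectors satisfy
$\sum_{u\in T}\chi_{I_u}=\chi_T+(m-1)\chi_{I_0}$, with total weight $m$ on each
side. The map $\chi_I\mapsto M_I$ is affine, since each of its coordinates has
the form $0$, $\chi_I(v)$ or $1-\chi_I(v)$. Therefore
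\[
p=\frac1{3m}\Bigl(M_T+(m-1)M_{I_0}+\sum_{u\in U\setminus T}M_{I_u}\Bigr).
\]
As $z$ is last in the order, $M_{T\cup\{z\}}$ differs from $M_T$ only in giving
$a_z$ and $b_z$ their first choices. Substituting it for $M_T$ gives an ex-post
stable random matching that sd-dominates $p$.
\end{proof}

\begin{claim}
If $p$ is not constrained-sd-efficient, then $\varphi$ is satisfiable.
\end{claim}
\begin{proof}
Let an ex-post stable $q$ sd-dominate $p$, and decompose $q$ into weakly stable
matchings. All of them are regular, because $p$ assigns every $a_v$ and $b_v$
with probability 1. In $p$, the school $r_{uv}$ is fully used by two guards who
rank it first. So $q$ and $p$ agree on all entries of the guards. By
regularity, the other entries of $q$ are determined by the numbers
$q(a_v,s_v)$, and $q(a_v,s_v)\ge p(a_v,s_v)$ for all $v$. Since $q\ne p$,
\[
\sum_v q(a_v,s_v)>\sum_v p(a_v,s_v)=m.
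\]
Hence $|J(M)|>m$ for some $M$ in the decomposition. This independent set must
contain $z$ and one vertex of each $K_j$, and that vertex cannot be $d_j$. We
obtain one literal from each clause, no two of them opposite, so $\varphi$ is
satisfiable.
\end{proof}

The construction takes polynomial time, so the two claims prove the theorem.
\end{proof}

\end{document}
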